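\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[labelfont=bf]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\sign}{sign}


\begin{document}

\title{The Space Cost of Determinism for Algebraic Decision Trees in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision trees and decision rule systems are two standard ways to represent a classifier. A basic question is how much larger the smallest deterministic decision tree for a problem can be than the smallest nondeterministic one, which is a compressed rule system. In this paper, we answer this question for attributes that are signs of polynomials of degree at most $t$ on $\R^d$, where $d\geq 1$ and $t\geq 2$ are fixed, and give a partial answer for $t=1$. We prove that (i) for $t\geq 2$, replacing a nondeterministic tree with $N$ nodes by a deterministic one takes $\Theta(N^d)$ nodes in the worst case, (ii) for our hard problems, nondeterministic trees obey a tight polynomial time-space trade-off, (iii) some two-class nearest neighbor classifiers with $n$ sites in $\R^d$ need deterministic trees with $\Omega(n^{\lceil d/2\rceil})$ nodes, which is tight for odd $d$ and tight up to a factor $\log n$ for even $d$, and (iv) for $t=1$, the exponent in (i) lies between $d/4$ and $d$. The lower bounds for deterministic trees concern exact computation and put no restriction on the depth. They hold even if a node may test any Boolean combination of a bounded number of real polynomial inequalities of bounded degree.
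\end{abstract}

\section{Introduction}
\label{S1}

A decision rule system can be much smaller than every deterministic decision tree that solves the same problem. How large this gap can be depends on the available attributes. In this paper, we determine the gap for polynomial attributes of bounded degree at least two in a fixed dimension, and we bound it for linear attributes.

Our starting point is the paper of Durdymyradov and Moshkov \cite{DM23}, in which rule systems are represented by nondeterministic decision trees. That paper follows the local approach, where a tree may use only attributes from the problem description. The global approach, where all attributes of the information system may be used, is studied in \cite{Moshkov23}. In both papers, the worst case over all problems with $n$ attributes requires the same number of nodes for deterministic and nondeterministic trees. This worst case is reached when all decisions are different, so that rules cannot save anything. We compare the two kinds of trees on the same problem instead.

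For Boolean functions, such a comparison is classical. The gap is at most quasi-polynomial \cite{EH89} and can be superpolynomial \cite{JRSW99}. For polynomial attributes of bounded degree on $\R^d$, counting sign patterns shows that a nondeterministic tree with $N$ nodes can be replaced by a deterministic tree with $O(N^d)$ nodes. This construction ignores the rules and finds the values of all attributes that occur in them. We prove that it is nevertheless optimal, already for quadratic attributes, two decisions, and pairwise incompatible rules. Attributes of a higher fixed degree in the deterministic tree do not help.

The main difficulty is that the deterministic tree may be deep. The standard lower bounds for linear and algebraic decision trees count connected components or faces and distribute them among the terminal nodes \cite{BenOr83,GKV97,SY82,YR80}. One terminal node at the end of a long path can account for all of them, so these methods say little about the size of deep trees. The Euler characteristic bounds the number of terminal nodes in a linear decision tree of any depth \cite{BLY92}, but it uses only the partition defined by the tree, and our problems have small partitions. The closest result known to us is due to Grigoriev, Karpinski and Yao \cite{GKY98}. They proved that algebraic decision trees of fixed degree that find the maximum of $d$ numbers have size exponential in $d$. In a fixed dimension, that problem has constant complexity.

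Our method also applies to nearest neighbor classification. The Voronoi diagram of $n$ sites in $\R^d$ can have $\Theta(n^{\lceil d/2\rceil})$ faces \cite{Matousek02}, and about this much space is enough for logarithmic query time \cite{Clarkson88}. On the other hand, the classifier is described by $n$ rules of length $n-1$. We show that a deterministic tree can need $\Omega(n^{\lceil d/2\rceil})$ nodes however much time it is given. A matching upper bound, up to a factor $\log n$ for even $d$, follows from a theorem of Kaplan, Ramos and Sharir \cite{KRS11}.

Deterministic trees with linear attributes are also known as binary space partitions. Paterson and Yao \cite{PY90} constructed partitions of size $O(n^{d-1})$ for $n$ disjoint simplices of dimension $d-1$ in $\R^d$, $d\geq 3$. The lower bounds for disjoint objects and for subdivisions in \cite{DMS04,HS03,HST05,PY90} are at most quadratic; see also the survey \cite{Toth05}. For subdivisions into $n$ convex polyhedra, we obtain a lower bound whose exponent is linear in $d$. Our polyhedra have many facets, so this does not settle the case of simplices.

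All our lower bounds follow from one statement about functions that are sensitive near every point of a grid with algebraically independent coordinates. An attribute with few real parameters can detect only a few grid values in each direction. We use this to attach to each grid point a branching configuration in the tree, and we show that the number of such configurations is linear in the size of the tree. The ingredients have predecessors. Counting parameters by transcendence degree goes back to Motzkin and Belaga, see \cite{BCS97}. Infinitesimal displacements are used in \cite{GKV97,GKY98}. The branching configurations resemble those that define the rank of a tree \cite{EH89}.

Section \ref{S2} gives the definitions and states the results. They are proved in Sections \ref{S3}--\ref{S5}, and Section \ref{S6} lists the remaining questions.

\section{Main Results}
\label{S2}

We use the terminology of \cite{DM23} and write $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. An \emph{infinite binary information system} $U=(A,F)$ consists of an infinite set $A$ of objects and an infinite set $F$ of \emph{attributes} $f:A\to\{0,1\}$. A \emph{problem over} $U$ is given by attributes $f_1,\ldots,f_n\in F$, which form its description, and a mapping $\nu:\{0,1\}^n\to\N$. It asks for the \emph{decision} $z(x)=\nu(f_1(x),\ldots,f_n(x))$.

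A \emph{decision tree} is a finite rooted tree. Its root and the edges leaving the root carry no labels, and its terminal nodes carry decisions. The other nodes, called \emph{working} nodes, carry attributes, and the edges leaving them carry $0$ or $1$. A path from the root to a terminal node \emph{accepts} an object $x$ if, at each of its working nodes, the value of the attribute on $x$ equals the label of the next edge. The tree \emph{solves} $z$ if every object $x$ is accepted by some path and all paths that accept $x$ end with the decision $z(x)$. We call any such tree \emph{nondeterministic}. It is \emph{deterministic} if the root has one child and no two edges leaving a working node have the same label. The \emph{depth} is the largest number of working nodes on a path.

A tree is \emph{over} $z$ if it uses only attributes from the description of $z$. Let $L_U^{ld}(z)$ and $L_U^{la}(z)$ be the least numbers of nodes in a deterministic and in a nondeterministic tree over $z$ that solves $z$. Let $L_U^{ld}(n)$ be the maximum of $L_U^{ld}(z)$ over problems with at most $n$ attributes.

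A \emph{rule} $f_1(x)=\delta_1\wedge\cdots\wedge f_r(x)=\delta_r\to\sigma$ has \emph{length} $r$ and \emph{size} $r+1$. The size of a rule system is the sum of the sizes of its rules. A system of size $N$ corresponds to a tree with $N+1$ nodes that has one path for each rule. The system solves $z$ if this tree does.

\begin{definition}
The \emph{gap function} of an information system $U$ is defined for $N\geq 2$ by
\[
G_U(N)=\max\{L_U^{ld}(z): z \text{ is a problem over } U,\ L_U^{la}(z)\leq N\}.
\]
\end{definition}

Let $s(y)=1$ for $y\geq 0$ and $s(y)=0$ for $y<0$. As in Example 3 of \cite{DM23}, let $U(d,t)$ be the system with the universe $\R^d$ and the attributes $s(p)$, where $p$ is a polynomial of degree at most $t$ with integer coefficients. In the lower bounds, we allow trees to use a larger set of attributes.

\begin{definition}
Let $q\in\N$. A function $\R^d\to\{0,1\}$ is a \emph{$q$-attribute} if its value is determined by the signs of at most $q$ real polynomials of degree at most $q$. A \emph{$q$-tree} is a decision tree whose working nodes carry $q$-attributes.
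\end{definition}

For $q\geq t$, a lower bound for $q$-trees holds in both the local and the global approach to $U(d,t)$. Throughout the paper, the constants in $O$, $\Omega$, and $\Theta$ depend only on $d$, $t$, and $q$. We begin with the simple upper bound.

\begin{proposition}
\label{P1}
For any infinite binary information system $U$, we have $G_U(N)\leq L_U^{ld}(N)$. In particular, $G_{U(d,t)}(N)=O(N^d)$.
\end{proposition}

The following problems show that this bound can be reached.

\begin{exmp}
\label{E1}
For each $i\in[d]$, take rational numbers $a_{i,1}<\cdots<a_{i,2n}$ and let $O_i$ be the union of the open intervals $(a_{i,2c-1},a_{i,2c})$, $c\in[n]$. The \emph{checkerboard problem of order} $n$ has the decision $1$ if the number of $i$ with $x_i\in O_i$ is even, and the decision $2$ otherwise. Its description consists of the attributes $s(\pm(x_i-a_{i,j}))$ and $s(\pm(x_i-a_{i,j})(x_i-a_{i,j'}))$, where $j'=j+1$ or $(j,j')=(1,2n)$. After clearing denominators, it is a problem over $U(d,2)$.
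\end{exmp}

\begin{theorem}
\label{T1}
Let $d\geq 1$ and $t\geq 2$. Then
\[
G_{U(d,t)}(N)=\Theta(N^d).
\]
Moreover, for all $q\geq 2$ and $n\geq 2$, there is a checkerboard problem $z$ of order $n$ with the following properties.

\textrm{(a)} It is solved by $2^d$ pairwise incompatible rules of length $dn$ that use attributes from its description.

\textrm{(b)} Every deterministic $q$-tree solving $z$ has $\Omega(n^d)$ nodes.

\textrm{(c)} It is solved by a deterministic tree over $z$ with depth $O(\log n)$ and $O(n^d)$ nodes.
\end{theorem}

Thus, on this problem, additional time saves a deterministic tree at most a constant factor in space. Nondeterministic trees behave differently.

\begin{theorem}
\label{T2}
The problem $z$ in Theorem \ref{T1} can be chosen so that, for every integer $h$ with $4d\leq h\leq n$, the least number of nodes in a nondeterministic tree of depth at most $h$ solving $z$ is $\Theta(n^d/h^{d-1})$. This holds both for trees over $z$ and for $q$-trees.
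\end{theorem}

The system $U(d,2)$ has finite I-dimension and does not satisfy the condition of reduction of \cite{DM23}, since no inequality can be dropped from (\ref{e1}) below. By Theorem 3 of \cite{DM23}, it is $la$-reachable, that is, the worst case depth and the worst case number of nodes can be achieved together. For $d\geq 2$, Theorem \ref{T2} shows that individual problems over this system still have a polynomial trade-off.

We now turn to linear attributes.

\begin{exmp}
\label{E2}
Let $P_1,\ldots,P_n\in\Q^d$ be distinct points, called \emph{sites}, each with a decision. The \emph{nearest neighbor problem} asks for the decision of the site closest to $x$ in the Euclidean distance, with ties resolved in favor of the smaller index. Its description consists of the attributes $s(|x-P_j|^2-|x-P_i|^2)$, $i<j$, so it is a problem over $U(d,1)$. It is solved by $n$ pairwise incompatible rules, each of which compares one site with all the others. This rule system has size $n^2$.
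\end{exmp}

\begin{theorem}
\label{T3}
Let $d,q\in\N$ and $n\geq d+1$.

\textrm{(a)} There is a nearest neighbor problem in $\R^d$ with at most $n$ sites and two decisions such that every deterministic $q$-tree solving it has $\Omega(n^{\lceil d/2\rceil})$ nodes.

\textrm{(b)} Every nearest neighbor problem $z$ with at most $n$ sites in $\R^d$ is solved by a deterministic tree over $z$ with $O(n^{(d+1)/2})$ nodes if $d$ is odd, and with $O(n^{d/2}\log n)$ nodes if $d$ is even.
\end{theorem}

A \emph{binary space partition} for a subdivision of $\R^d$ cuts the space recursively by arbitrary hyperplanes until the interior of each part lies in one cell of the subdivision.

\begin{corollary}
\label{C1}
For $n\geq d+1$, there is a subdivision of $\R^d$ into at most $n$ convex polyhedra, each with fewer than $n$ facets, for which every binary space partition has $\Omega(n^{\lceil d/2\rceil})$ parts.
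\end{corollary}

Consider all problems over $U(d,1)$ that are solved by a rule system of size at most $N$ with linear attributes. Let $R_{d,q}(N)$ be the least number such that each of these problems is solved by a deterministic $q$-tree with at most that many nodes.

\begin{theorem}
\label{T4}
Let $d\geq 2$ and $q\geq d+1$.

\textrm{(a)} Both $G_{U(d,1)}(N)$ and $R_{d,q}(N)$ are $\Omega(N^{\lceil d/2\rceil/2})$.

\textrm{(b)} $R_{d,q}(N)=O(N^{(\lfloor d/2\rfloor+1)/2})$. In particular, $R_{d,q}(N)=\Theta(N^{(d+1)/4})$ for odd $d$.
\end{theorem}

Table \ref{tab1} collects the bounds for deterministic trees. Note that we do not determine the exact growth of $G_{U(d,1)}$.

\begin{table}[h]
\centering
\caption{Worst case number of nodes in deterministic trees, up to constant factors}
\begin{tabular}{|l|ll|} \hline
 & Lower bound & Upper bound \\ \hline
$G_{U(d,t)}(N)$, $t\geq 2$ & $N^d$ & $N^d$ \\
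$G_{U(d,1)}(N)$, $d\geq 2$ & $N^{\lceil d/2\rceil/2}$ & $N^d$ \\
$R_{d,q}(N)$, odd $d\geq 3$, $q>d$ & $N^{(d+1)/4}$ & $N^{(d+1)/4}$ \\
$R_{d,q}(N)$, even $d$, $q>d$ & $N^{d/4}$ & $N^{(d+2)/4}$ \\
Nearest neighbor, odd $d$ & $n^{(d+1)/2}$ & $n^{(d+1)/2}$ \\
Nearest neighbor, even $d$ & $n^{d/2}$ & $n^{d/2}\log n$ \\ \hline
\end{tabular}
\label{tab1}
\end{table}

\section{Proofs of Proposition \ref{P1} and of a General Lower Bound}
\label{S3}

We first prove the upper bound and then develop the tools for all lower bounds.

\begin{proof}[Proof of Proposition \ref{P1}]
Let a nondeterministic tree over $z$ with at most $N$ nodes solve $z$. If it has no working nodes, then $z$ is constant and $L_U^{ld}(z)=2$. Otherwise, objects that agree on all attributes of the tree are accepted by the same paths and have the same decision. Hence $z$ coincides, as a function, with a problem described by these at most $N$ attributes. A tree over that problem is a tree over $z$, so $L_U^{ld}(z)\leq L_U^{ld}(N)$.

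By Proposition 5 of \cite{DM23}, $L_U^{ld}(N)$ is twice the largest number of value tuples that $N$ attributes can take. Any $N$ polynomials of degree at most $t$ on $\R^d$ have $O(N^d)$ sign patterns \cite{PR93}. This gives the second statement.
\end{proof}

Let $k\in\N$, and fix positive real numbers $\theta_1,\ldots,\theta_k$ that are linearly independent over $\Q$. A \emph{probe} is a tuple $\pi=((\sigma_1,e_1),\ldots,(\sigma_k,e_k))$, where $\sigma_j\in\{-1,1\}$ and $e_j$ is a positive rational multiple of $\theta_j$. The $k$ components of a probe can be chosen independently of each other. For $v\in\R^k$ and $\tau>0$, put
\[
v_\pi(\tau)=(v_1+\sigma_1\tau^{e_1},\ldots,v_k+\sigma_k\tau^{e_k}).
\]
If a function $g$ takes the same value at $v_\pi(\tau)$ for all sufficiently small $\tau$, we denote this value by $g(v,\pi)$.

Let $K$ be a subfield of $\R$. We call the coordinate $v_j$ of $v$ \emph{$K$-dependent} if it is algebraic over the field generated by $K$ and the other $k-1$ coordinates of $v$.

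\begin{lemma}
\label{L1}
Let $v\in\R^k$ and let $p\in K[x_1,\ldots,x_k]$ be a nonzero polynomial. Then $(\sign p)(v,\pi)$ is defined and nonzero for every probe $\pi$. It depends only on the components $(\sigma_j,e_j)$ for which $v_j$ is $K$-dependent.
\end{lemma}

\begin{proof}
Write $p(v+\xi)=\sum_\alpha\lambda_\alpha\xi^\alpha$, where $\lambda_\alpha=\partial^\alpha p(v)/\alpha!$. Let $M$ be the set of minimal elements of $\{\alpha:\lambda_\alpha\neq 0\}$ in the componentwise order. We have
\[
p(v_\pi(\tau))=\sum_\alpha\lambda_\alpha\sigma^\alpha\tau^{\langle\alpha,e\rangle}.
\]
The exponents $\langle\alpha,e\rangle$ are pairwise different, because $e_1,\ldots,e_k$ are linearly independent over $\Q$. The least exponent with $\lambda_\alpha\neq 0$ is attained in $M$, because all $e_j$ are positive. For small $\tau$, the sign of $p(v_\pi(\tau))$ is therefore the sign of $\lambda_\alpha\sigma^\alpha$, where $\alpha$ minimizes $\langle\alpha,e\rangle$ over $M$.

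It remains to show that $v_j$ is $K$-dependent whenever $\alpha\in M$ and $\alpha_j>0$. Obtain $\alpha'$ from $\alpha$ by decreasing $\alpha_j$ by one, and let $g=\partial^{\alpha'}p$. The coefficients of $g$ lie in $K$. We have $g(v)=0$ by the minimality of $\alpha$, and $\partial_j g(v)\neq 0$. Substituting $v_i$ for $x_i$ in $g$ for all $i\neq j$ gives a nonzero polynomial in $x_j$ with the root $v_j$.
\end{proof}

Now let $k=bm$. We split the coordinates of $\R^k$ and the components of probes into $m$ consecutive \emph{blocks} of length $b$. A \emph{grid of order} $n$ is given by points $w_{i,c}\in\R^b$, where $i\in[m]$ and $c\in[n]$. It consists of the points
\[
v(\bar c)=(w_{1,c_1},\ldots,w_{m,c_m}),\qquad \bar c=(c_1,\ldots,c_m)\in[n]^m.
\]
The grid is \emph{generic} if the $bmn$ coordinates of the points $w_{i,c}$ are algebraically independent over $\Q$.

Let $D\in\N$. An attribute \emph{has at most $D$ parameters} if it is determined by the signs of finitely many polynomials over one field $K\subset\R$ with $\trdeg_\Q K\leq D$. For example, a $q$-attribute on $\R^d$ has at most $q\binom{d+q}{d}$ parameters.

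\begin{lemma}
\label{L2}
Fix a generic grid, and let $f$ be an attribute with at most $D$ parameters. There are sets $I_1(f),\ldots,I_m(f)\subseteq[n]$, each with at most $D$ elements, such that, for every fixed $\bar c\in[n]^m$, the value $f(v(\bar c),\pi)$ depends only on the blocks $i$ of $\pi$ with $c_i\in I_i(f)$.
\end{lemma}

\begin{proof}
Let $K$ be the field associated with $f$. We start with empty sets $I_1,\ldots,I_m$ and repeat the following step as long as possible. Choose $\bar c$ and $i$ such that $c_i\notin I_i$ and block $i$ of $v(\bar c)$ contains a $K$-dependent coordinate. Then add $c_j$ to $I_j$ for every $j\in[m]$.

Let $E$ be the set of coordinates of all points $w_{j,c}$ with $c\in I_j$. Each step adds to $E$ an element that is algebraic over the field generated by $K$ and the other elements of the new set $E$. Hence each step increases $|E|-\trdeg_K K(E)$ by at least one. Since $E$ is algebraically independent over $\Q$,
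\[
|E|\leq\trdeg_\Q K(E)\leq D+\trdeg_K K(E).
\]
Therefore there are at most $D$ steps. When the process stops, every $K$-dependent coordinate of every point $v(\bar c)$ lies in a block $i$ with $c_i\in I_i$. It remains to apply Lemma \ref{L1} to the nonzero polynomials that define $f$.
\end{proof}

\begin{definition}
Let $A\subseteq\R^k$ be an open set containing a grid. A function $z:A\to\N$ is \emph{sensitive on the grid} if the following holds for every $\bar c\in[n]^m$, every $i\in[m]$, and every probe $\pi$. There are probes $\pi'$ and $\pi''$ that agree with $\pi$ outside block $i$ and for which $z(v(\bar c),\pi')$ and $z(v(\bar c),\pi'')$ are defined and different.
\end{definition}

\begin{proposition}
\label{P2}
Let $z:A\to\N$ be sensitive on a generic grid of order $n$ with $m$ blocks. Let $\Gamma$ be a decision tree that solves $z$ on $A$ and whose attributes have at most $D$ parameters each.

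\textrm{(a)} If $\Gamma$ is deterministic, then it has at least $(n/(mD))^m$ terminal nodes.

\textrm{(b)} If $\Gamma$ has depth at most $h$, where $h\in\N$, then it has at least $n^m/(mD^mh^{m-1})$ working nodes.
\end{proposition}

\begin{proof}
For a working node $u$ with the attribute $f$, write $I_i(u)=I_i(f)$. Given $\bar c$, we say that a path accepts a probe $\pi$ if it accepts the points $v(\bar c)_\pi(\tau)$ for all sufficiently small $\tau$. By Lemma \ref{L1}, each attribute of $\Gamma$ is constant on these points for small $\tau$. Hence every probe is accepted by some path, and this path ends with the decision $z(v(\bar c),\pi)$.

(a) Let $S$ be the number of terminal nodes. For $B\subseteq[m]$ and $\gamma\in[n]^B$, we define a set of nodes $X(\gamma)$ by induction on $|B|$. If $B=\emptyset$, then $X(\gamma)$ is the set of terminal nodes. If $B\neq\emptyset$, then $X(\gamma)$ consists of the working nodes $u$ with two children for which there is a nonempty $C\subseteq B$ such that
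\begin{itemize}
\item[(i)] $\gamma_i\in I_i(u)$ for all $i\in C$;
\item[(ii)] the subtree rooted at each child of $u$ contains a node of $X(\gamma|_{B\setminus C})$.
\end{itemize}
Put $M_B=\sum_{\gamma\in[n]^B}|X(\gamma)|$. We will show that $n^m\leq M_{[m]}\leq(mD)^mS$.

For the upper bound, fix a nonempty $C\subseteq B$ and $\gamma'\in[n]^{B\setminus C}$. The paths from the root to the nodes of $X(\gamma')$ form a tree with at most $|X(\gamma')|$ leaves. Every node that satisfies (ii) with $\gamma|_{B\setminus C}=\gamma'$ has two children in this tree. So there are at most $|X(\gamma')|$ such nodes. For each of them, at most $D^{|C|}$ extensions $\gamma$ of $\gamma'$ satisfy (i). It follows that
\[
M_B\leq\sum_{\emptyset\neq C\subseteq B}D^{|C|}M_{B\setminus C}.
\]
We have $M_\emptyset=S$. By induction on $j=|B|$, with $0^0=1$,
\[
M_B\leq D^jS\sum_{r=1}^{j}\binom{j}{r}(j-r)^{j-r}\leq D^jS\sum_{r=1}^{j}\binom{j}{r}(j-1)^{j-r}\leq(jD)^jS.
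\]

For the lower bound, fix $\bar c\in[n]^m$. We prove the following statement by induction on $|B|$. Let $\Pi$ be the set of all probes with given values in the blocks outside $B$, and suppose that the paths accepting these probes all pass through a node $u_0$. Then the subtree rooted at $u_0$ contains a node of $X(\bar c|_B)$.

If $B=\emptyset$, any terminal node of this subtree will do. Let $B\neq\emptyset$. Since $z$ is sensitive, the probes from $\Pi$ are not all accepted by the same path. Let $u$ be the last node common to all their paths. It is a working node in the subtree rooted at $u_0$, and its attribute takes both values on $\Pi$. Put $C=\{i\in B:c_i\in I_i(u)\}$. By Lemma \ref{L2}, the value of this attribute on a probe from $\Pi$ depends only on the blocks in $C$. Hence $C\neq\emptyset$, and for each child of $u$ we can fix the blocks in $C$ so that all remaining probes from $\Pi$ pass through this child. By the inductive hypothesis, the subtree rooted at each child contains a node of $X(\bar c|_{B\setminus C})$. Thus $u\in X(\bar c|_B)$.

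Taking $B=[m]$ and the root as $u_0$, we obtain $X(\bar c)\neq\emptyset$ for every $\bar c$. Therefore $M_{[m]}\geq n^m$.

(b) For each $\bar c$, choose a probe and a path accepting it. For every $i$, this path contains a working node $u$ with $c_i\in I_i(u)$. Otherwise, by Lemma \ref{L2}, it would accept all probes obtained by changing block $i$, which contradicts sensitivity. Assign $\bar c$ to the first node of the path at which such nodes have been met for all $i\in[m]$.

If $\bar c$ is assigned to $u$, then $c_i\in I_i(u)$ for some $i$. Each other $c_j$ lies in one of the at most $h$ sets $I_j(u')$, where $u'$ is a working node on the path from the root to $u$. So at most $mD(Dh)^{m-1}$ tuples are assigned to one node.
\end{proof}

A generic grid has transcendental coordinates. The next lemma allows us to return to problems with rational coefficients. We call a set \emph{$\Q$-semialgebraic} if it is a Boolean combination of finitely many sets defined by polynomial inequalities with rational coefficients.

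\begin{lemma}
\label{L3}
Let $W\subseteq\R^r$ be open, and let $z_a:\R^d\to\{1,2\}$, $a\in W$, be functions such that $W$ and $\{(a,x):a\in W,\ z_a(x)=1\}$ are $\Q$-semialgebraic. Let $a^*\in W$ have algebraically independent coordinates, and let $q,M\in\N$. Then there is $a\in W\cap\Q^r$ with the following property. If a $q$-tree with at most $M$ nodes solves $z_a$, then its nodes can be relabeled to give a $q$-tree that solves $z_{a^*}$.
\end{lemma}

\begin{proof}
A path with a decision other than $1$ or $2$ accepts no object, so we can replace such decisions by $1$. Up to the labels of working nodes, there are then finitely many trees with at most $M$ nodes. For each of them, consider the set of $a\in W$ for which some choice of $q$-attributes makes this tree solve $z_a$. It is described by a first-order formula over the ordered field $\R$ with rational constants. By the Tarski--Seidenberg theorem \cite{BPR06}, it is $\Q$-semialgebraic.

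None of the finitely many nonzero polynomials that define these sets vanishes at $a^*$. Hence every rational point $a\in W$ close enough to $a^*$ belongs to exactly the same sets as $a^*$.
\end{proof}

\section{Proofs of Theorems \ref{T1} and \ref{T2}}
\label{S4}

We treat the upper and the lower bounds for checkerboard problems in two separate lemmas.

\begin{lemma}
\label{L4}
Every checkerboard problem $z$ of order $n\geq 2$ has properties \textrm{(a)} and \textrm{(c)} of Theorem \ref{T1}. If $4d\leq h\leq n$, then $z$ is also solved by a nondeterministic tree over $z$ with depth at most $h$ and $O(n^d/h^{d-1})$ nodes.
\end{lemma}

\begin{proof}
We have $x_i\notin O_i$ if and only if
\begin{equation}
\label{e1}
(x_i-a_{i,2c-1})(x_i-a_{i,2c})\geq 0\quad\text{for all } c\in[n].
\end{equation}
We have $x_i\in O_i$ if and only if
\begin{equation}
\label{e2}
\begin{gathered}
(x_i-a_{i,1})(x_i-a_{i,2n})<0,\\
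(x_i-a_{i,2c})(x_i-a_{i,2c+1})>0\quad\text{for all } c\in[n-1].
\end{gathered}
\end{equation}
Each of these two systems fixes the values of $n$ attributes from the description of $z$. Choosing one of them for every $i\in[d]$, we obtain the $2^d$ rules required in (a).

The set $O_i$ and its complement have $2n+1$ connected components in total. Binary search with the attributes $s(\pm(x_i-a_{i,j}))$ finds the component that contains $x_i$. Doing this for $i=1,\ldots,d$ in turn gives a deterministic tree with depth $d\lceil\log_2(2n+1)\rceil$ and $2(2n+1)^d$ nodes. This proves (c).

Now let $4d\leq h\leq n$ and $g=\lfloor h/d\rfloor-3$. Then $h/(5d)\leq g\leq n$. Cut the $i$th axis at the points $a_{i,2jg}$, where $j\geq 1$ and $jg<n$, and attach each cut point to the segment on its right. We obtain $\lceil n/g\rceil$ segments, each defined by at most two conditions. On one segment, at most $g$ inequalities from (\ref{e1}) and at most $g+1$ inequalities from (\ref{e2}) can fail. Hence both the part of the segment inside $O_i$ and the part outside $O_i$ are defined by at most $g+3$ conditions.

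Choosing one such part for every $i$, we obtain $(2\lceil n/g\rceil)^d$ rules of length at most $d(g+3)\leq h$ that solve $z$. The corresponding tree has $O(h(n/h)^d)$ nodes.
\end{proof}

\begin{lemma}
\label{L5}
Let $q,n\in\N$ and $D=q\binom{d+q}{d}$. There is a checkerboard problem $z$ of order $n$ such that every deterministic $q$-tree solving $z$ has at least $(2n/(dD))^d$ nodes and, for all $h\in\N$, every nondeterministic $q$-tree of depth at most $h$ solving $z$ has at least $(2n)^d/(dD^dh^{d-1})$ nodes.
\end{lemma}

\begin{proof}
Example \ref{E1} defines a function $z_a$ for every real tuple $a=(a_{i,j})$ with $a_{i,1}<\cdots<a_{i,2n}$ for all $i$. These tuples form an open set, so one of them, say $a^*$, has algebraically independent coordinates. The numbers $w_{i,j}=a^*_{i,j}$ define a generic grid of order $2n$ with $m=d$ and $b=1$.

Each $a^*_{i,j}$ has points of $O_i$ immediately on one side and points of the complement immediately on the other. Therefore changing one sign $\sigma_i$ in a probe $\pi$ changes the value $z_{a^*}(v(\bar c),\pi)$. So $z_{a^*}$ is sensitive on the grid, and Proposition \ref{P2} gives both bounds for $z_{a^*}$. Lemma \ref{L3} with $M=(2n)^d$ transfers them to a rational tuple $a$.
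\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The problem $z$ from Lemma \ref{L5} has property (b), and it has properties (a) and (c) by Lemma \ref{L4}. It is a problem over $U=U(d,t)$, and every tree over $z$ is a $q$-tree. Hence $L_U^{la}(z)\leq 2^d(dn+1)+1$ and $L_U^{ld}(z)=\Omega(n^d)$. For large $N$, take $q=2$ and the largest $n$ with $2^d(dn+1)+1\leq N$. This gives $G_U(N)=\Omega(N^d)$. The upper bound is Proposition \ref{P1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For the same problem $z$, Lemma \ref{L4} gives the upper bound for trees over $z$, and Lemma \ref{L5} gives the lower bound for $q$-trees. Every tree over $z$ is a $q$-tree, so both bounds hold for both classes.
\end{proof}

\section{Proofs of Theorems \ref{T3} and \ref{T4} and Corollary \ref{C1}}
\label{S5}

We begin with a hard set of sites. They lie on pairwise orthogonal circles and a line, a classical way to obtain a Voronoi diagram with many vertices.

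Let $m=\lceil d/2\rceil$ and $r\in\N$. For each $i\in[m]$, take real numbers $0<a_{i,1}<\cdots<a_{i,2r}<1$. For $\lambda\in(0,1)$, put
\[
p_i(\lambda)=\left(\frac{2\lambda}{1+\lambda^2},\frac{1-\lambda^2}{1+\lambda^2}\right)\ \text{ for } i<m,
\qquad
p_m(\lambda)=\left(\lambda,\frac{1-\lambda^2}{2}\right).
\]
In both cases, the two coordinates are positive, the first is strictly increasing in $\lambda$, and the second is strictly decreasing.

We define $2mr$ sites $P_{i,j}\in\R^d$. For $i<m$, the coordinates $2i-1$ and $2i$ of $P_{i,j}$ form the unit vector $p_i(a_{i,j})$. The coordinate $2m-1$ of $P_{m,j}$ is $a_{m,j}$. All other coordinates are zero. The site $P_{i,j}$ has the decision $1$ if $j$ is odd and $2$ if $j$ is even. Let $z_a$ be the nearest neighbor function for these sites, taken in lexicographic order.

Let $A=\{y\in\R^{2m}:y_{2m}>0\}$. For odd $d$, define $\varphi:A\to\R^d$ by
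\[
\varphi(y)=(y_1/y_{2m},\ldots,y_{2m-1}/y_{2m}).
\]
For even $d$, append an arbitrary fixed rational number $\beta$ as the last coordinate.

\begin{lemma}
\label{L6}
If the numbers $a_{i,j}$ are algebraically independent, then $z_a\circ\varphi$ is sensitive on a generic grid of order $r$ with $m$ blocks of length two.
\end{lemma}

\begin{proof}
Denote block $i$ of $y$ by $y^{(i)}$, and let $g_{i,j}(y)=\langle p_i(a_{i,j}),y^{(i)}\rangle$. For $x=\varphi(y)$, we have
\[
g_{i,j}(y)=\frac{y_{2m}}{2}\left(|x|^2+1-|x-P_{i,j}|^2\right).
\]
So the sites closest to $\varphi(y)$ are those for which $g_{i,j}(y)$ is largest.

For $i\in[m]$ and $c\in[r]$, write $\alpha=a_{i,2c-1}$ and $\alpha'=a_{i,2c}$, and put
\[
w_{i,c}=\frac{(\alpha+\alpha',\,1-\alpha\alpha')}{1+\alpha\alpha'}\ \text{ if } i<m,
\qquad
w_{i,c}=\frac{(\alpha+\alpha',\,2)}{1+\alpha\alpha'}\ \text{ if } i=m.
\]
The resulting grid lies in $A$. The numbers $\alpha\alpha'$ and $\alpha+\alpha'$ belong to the field generated by the coordinates of $w_{i,c}$. Hence all $2mr$ numbers $a_{i,j}$ are algebraic over the field generated by the $2mr$ coordinates of the points $w_{i,c}$. It follows that the grid is generic.

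A direct calculation gives
\[
1-\langle p_i(\lambda),w_{i,c}\rangle=\kappa\,\frac{(\lambda-\alpha)(\lambda-\alpha')}{1+\alpha\alpha'},
\]
where $\kappa=2/(1+\lambda^2)$ if $i<m$ and $\kappa=1$ if $i=m$. No $a_{i,j}$ lies strictly between $\alpha$ and $\alpha'$. Therefore, at the point $v(\bar c)$, the $2m$ functions $g_{i,2c_i-1}$ and $g_{i,2c_i}$, $i\in[m]$, are equal to $1$, and all other functions $g_{i,j}$ are less than $1$.

Fix $\bar c$, a block $i$, and a probe $\pi$. Replace the first component in block $i$ by $(1,e)$, where $e$ is less than all other exponents of the probe. Along the new probe, each of $g_{i,2c_i-1}$ and $g_{i,2c_i}$ has the form $1+\rho\tau^e+o(\tau^e)$, where $\rho>0$ is the first coordinate of the corresponding vector $p_i(a_{i,j})$. All other functions are at most $1+o(\tau^e)$. The coefficient $\rho$ is larger for $j=2c_i$, so the decision is $2$ for small $\tau$.

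If we instead change the second component in block $i$ in the same way, then the second coordinates of the two vectors are compared. In this case, the closest site is $P_{i,2c_i-1}$ and the decision is $1$.
\end{proof}

For the upper bound, we use the following result. The \emph{minimization diagram} of a finite set of affine functions is the subdivision of $\R^d$ according to which function is the least.

\begin{lemma}[Kaplan, Ramos and Sharir \cite{KRS11}]
\label{L7}
Let $n\geq 2$ affine functions on $\R^d$ in general position be listed in a uniformly random order. Consider the overlay of the minimization diagrams of the $n$ initial segments of this list. Its expected number of faces is $O(n^{(d+1)/2})$ if $d$ is odd and $O(n^{d/2}\log n)$ if $d$ is even.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Let $r=\lfloor n/(2m)\rfloor$, and let the numbers $a_{i,j}$ be algebraically independent. Consider a deterministic $q$-tree solving $z_a$. Replace each polynomial $p$ in its attributes by the polynomial $y_{2m}^qp(\varphi(y))$, whose coefficients lie in the field generated by those of $p$. The new tree solves $z_a\circ\varphi$ on $A$, and its attributes have at most $D=q\binom{d+q}{d}$ parameters. By Lemma \ref{L6} and Proposition \ref{P2}(a), it has at least $(r/(mD))^m=\Omega(n^m)$ terminal nodes. Lemma \ref{L3} with $M=r^m$ gives the same bound on the number of nodes for a rational tuple $a$, and for such a tuple all sites are rational.

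(b) We may assume that there are exactly $n\geq 2$ sites. Fix an order of them. Consider the deterministic tree over $z$ that scans the sites in this order and compares each one with the \emph{leader}, the closest of the preceding sites. Ties are resolved in favor of the smaller index. Remove the nodes that no object reaches, and contract the working nodes that have one child. The path of an object is determined by its sequence of leaders. So the number of nodes is at most twice the number of different sequences of leaders.

Let $Y$ be a finite set that contains a point for each realizable tuple of values of the attributes of $z$. Put $g_j(x)=|P_j|^2-2\langle P_j,x\rangle$. Add $j\varepsilon$ to $g_j$ for a small $\varepsilon>0$, and then move the functions into general position by a much smaller perturbation. At each $x\in Y$, the new functions have distinct values, ordered as the pairs $(g_j(x),j)$ are ordered lexicographically. Hence, for every order of the sites, points of $Y$ with different sequences of leaders lie in different cells of the overlay for the new functions. By Lemma \ref{L7}, some order gives the required bound.
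\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Take the Voronoi diagram of the sites $P_{i,j}$, where $r=\lfloor n/(2m)\rfloor$ and the numbers $a_{i,j}$ are algebraically independent. A binary space partition for it gives a deterministic $1$-tree with one terminal node for each part. The function $z'$ computed by this tree agrees with $z_a$ outside the cutting hyperplanes. For even $d$, choose $\beta$ so that $x_d=\beta$ is not a cutting hyperplane. The preimage under $\varphi$ of each cutting hyperplane then lies in the zero set of a nonzero linear form. By Lemma \ref{L1}, each probe avoids these zero sets for small $\tau$. Thus $z'\circ\varphi$ is sensitive on the grid from Lemma \ref{L6}, and Proposition \ref{P2}(a) applies as in the proof of Theorem \ref{T3}(a).
\end{proof}

The last lemma is a form of a standard triangulation bound.

\begin{lemma}
\label{L8}
Let $d\geq 2$ and $f\in\N$. The set of solutions in $\R^d$ of at most $f$ strict or nonstrict linear inequalities is a union of $O(f^{\lfloor d/2\rfloor})$ sets, each defined by $d+1$ linear equations and strict inequalities.
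\end{lemma}

\begin{proof}
It is enough to consider the part of this set in one closed orthant. Make the inequalities nonstrict, homogenize them with a new variable $x_0$, and add $x_0\geq 0$. Together with the inequalities of the orthant, they define a pointed cone in $\R^{d+1}$. Unless it is $\{0\}$, it is the cone over a polytope of dimension at most $d$ with at most $f+d+1$ facets. Such a polytope has a triangulation with $O(f^{\lfloor d/2\rfloor})$ simplices of all dimensions \cite{Clarkson88,Matousek02}.

The cone over the relative interior of one simplex is defined by $d+1$ homogeneous linear equations and strict inequalities. Each homogenized inequality is either tight everywhere on this cone or tight nowhere on it. Keep the cones on which no originally strict inequality is tight, and intersect them with $x_0=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(a) For large $N$, apply Theorem \ref{T3}(a) with $n=\lfloor\sqrt{N-1}\rfloor$. By Example \ref{E2}, the resulting problem $z$ is solved by a rule system of size at most $N-1$ whose tree is over $z$. Every deterministic $q$-tree solving $z$, in particular every deterministic tree over $z$ solving it, has $\Omega(N^{\lceil d/2\rceil/2})$ nodes.

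(b) Let a system of linear rules of size at most $N$ solve a problem $z$, and put $\mu=\lfloor d/2\rfloor$. Call a rule \emph{short} if its size is at most $\sqrt N$ and \emph{long} otherwise. There are fewer than $\sqrt N$ long rules.

Two long rules with different decisions have no common solution. By Helly's theorem, some at most $d+1$ of their conditions already have no common solution. Mark these conditions for every such pair, and delete all unmarked conditions from the long rules. Each \emph{reduced} rule has at most $(d+1)\sqrt N$ conditions, and reduced rules with different decisions are still incompatible.

Apply Lemma \ref{L8} to every short rule and every reduced rule. If the short rules have sizes $f_1,f_2,\ldots$, then the total number of sets obtained is
\[
O\Big(\sum_j f_j^{\mu}+N^{1/2}N^{\mu/2}\Big)=O(N^{(\mu+1)/2}),
\]
because $\sum_j f_j^\mu\leq N^{(\mu-1)/2}\sum_j f_j$. Membership in each of these sets is a $q$-attribute. Consider the deterministic tree that tests the sets one by one, starting with all those that come from short rules. At the first positive answer, it returns the decision of the corresponding rule. This tree has $O(N^{(\mu+1)/2})$ nodes.

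If $x$ satisfies a short rule, then the first set containing $x$ comes from a short rule, and the decision is correct. Otherwise, $x$ satisfies a long rule with the decision $z(x)$, and hence also its reduced version. Every reduced rule satisfied by $x$ then has the decision $z(x)$, so the decision is again correct.

Finally, for odd $d$, the exponents in (a) and (b) are both equal to $(d+1)/4$.
\end{proof}

\section{Conclusions}
\label{S6}

For polynomial attributes of fixed degree at least two in a fixed dimension $d$, we found the worst case cost of replacing a nondeterministic decision tree by a deterministic one: $N$ nodes become $\Theta(N^d)$ nodes. The same method gives a tight time-space trade-off for nondeterministic trees on checkerboard problems. It also determines the worst case size of trees for nearest neighbor classification, up to a logarithmic factor in even dimensions.

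Three questions remain. For linear attributes, the exponent of the gap function is located only between $\lceil d/2\rceil/2$ and $d$. We do not know whether the size in Theorem \ref{T3}(b) can be achieved together with logarithmic depth. Finally, the rational parameters of our hard problems are obtained by an existence argument, and it would be useful to have explicit ones with short binary representations.

\end{document}
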